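# Integral action for linear parameter-varying systems under arbitrary scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking controllers for linear parameter-varying (LPV) systems are commonly obtained by appending an integrator and stabilizing the augmented system. In this paper, we determine when this is possible for discrete-time plants whose scheduling signal is measured without preview and varies arbitrarily in a compact set. First, we prove that a stabilizable plant admits integral action if and only if a certain inclusion for compact convex sets has no solution. Then, for affine plants with $n$ states, $r$ outputs and $\ell\ge1$ independently varying parameters, we show that integral action is generically possible exactly when there are at least $\ell+\max\{r,n+1\}$ inputs, although $\ell+r$ inputs generically suffice for the classical rank test at every frozen parameter. For stable plants, we show that whenever integral action is possible, a low-gain integral controller with finite scheduling memory achieves it. Finally, for stable unperturbed plants with bounded held inputs, we find the limiting radius of the constant references that can be tracked in the mean as the transmission rate vanishes. When this limit is zero, the radius is either of the order of the rate or identically zero.

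## I. Introduction

Vehicles, aircraft and engines are often described by LPV models, and they must follow set points while their operating conditions change. The usual design integrates the tracking error and seeks a gain-scheduled feedback for the augmented state. Ma *et al.* [1] recently carried out this design from perturbed data, with event-triggered transmissions, by semidefinite programming. Their conditions are sufficient only, so infeasibility may be due to the data, the relaxation or the plant. It is therefore natural to ask which LPV plants admit integral action at all, and what it costs to exercise it with few transmissions.

### A. Related Literature

A stabilizable linear time-invariant (LTI) plant admits integral action exactly when its system matrix has full row rank at the pole of the integrator [2]. This *non-resonance* condition holds generically when there are at least as many inputs as outputs. For stable plants, it yields Davison's low-gain tuning regulator [3]. Sufficient low-gain conditions are known for nonlinear time-invariant plants [4]. A static plant can be tuned whenever its Jacobian stays in a known polytope of full-row-rank matrices [5].

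For time-varying plants, regulation theory covers periodic systems [6], [7]. The recent work [8] treats uncertain minimum-phase systems with a known nominal time variation, and shows that finite-dimensional linear internal models cannot in general give exact robust regulation. In these works, the variation is given in advance. Example 2 below shows that, without such knowledge, integral action can fail even though the augmented system is uniformly controllable along every scheduling signal.

The LPV tracking designs [1], [9] rest on sufficient matrix inequalities. General LPV and switched stabilizability is characterized through Lyapunov functions and controllers with memory [10], [11]. These results apply to the augmented system, but do not identify the obstruction created by the integrator. The certificates of nonexistence in [12] concern poly-quadratic Lyapunov functions and a constant input matrix. To our knowledge, no exact counterpart of the non-resonance condition has been given for arbitrary scheduling.

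Our proofs borrow the half-space argument of Blackwell's approachability theorem [13], the forwarding change of coordinates [14], and the use of periodic averages in ergodic optimization [15].

### B. Technical Contributions

All results concern arbitrary scheduling that is measured without preview.

- For stabilizable plants, we give a necessary and sufficient non-resonance condition. When it fails, no causal controller tracks all constant references with bounded state, even in the mean (Theorem 1).
- For affine plants and scheduling sets with nonempty interior, we determine the exact number of inputs that makes integral action generic. Unlike in the LTI case, it grows with the order of the plant (Theorem 2).
- We extend the tuning regulator to every stable non-resonant plant. The controller needs no state measurement (Theorem 3).
- For stable unperturbed plants, we bound the trade-off between reference size and transmission rate. The upper bound holds for every triggering rule and matches the lower bound in limit and in order (Theorem 4).

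### C. Outline of This Paper

Section II states the problems, and Section III solves them. Section IV gives three analytical examples, and Section V concludes the paper.

### D. Notations

$\|\cdot\|$ is the Euclidean or the induced norm, $\mathrm{Col}$ stacks its arguments, and $v^{[j]}$ is the $j$-th entry of $v$. The convex hull is denoted by $\mathrm{conv}$. The support function of a compact convex set $\Lambda$ is $x\mapsto\max_{\lambda\in\Lambda}\lambda^\top x$. The letter $c$ denotes constants that may change between lines and do not depend on time or on the scheduling signal. A property is *generic* if it holds outside a proper algebraic set.

## II. Problem Formulation

### A. System Description

Consider the plant
$$
x_{k+1}=A(p_k)x_k+B(p_k)u_k+\omega_k,\qquad y_k=C(p_k)x_k+D(p_k)u_k, \tag{1}
$$
with state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, output $y_k\in\mathbb R^r$ and perturbation $\omega_k$.

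**Assumption 1.** The matrices in (1) are continuous on a nonempty compact set $\mathbb P\subset\mathbb R^\ell$. Every sequence $\mathbf p=(p_k)$ in $\mathbb P$ is an admissible scheduling signal. Controllers are deterministic, and at time $k$ they may use measurements up to time $k$, including $x_k$ and $p_k$.

As in [1], a reference $\bar y_k$ enters through the integrator $\chi_{k+1}=\chi_k+y_k-\bar y_k$. The state $\psi_k=\mathrm{Col}(x_k,\chi_k)$ obeys
$$
\psi_{k+1}=\widehat A(p_k)\psi_k+\widehat B(p_k)u_k+\begin{bmatrix}\omega_k\\-\bar y_k\end{bmatrix},\qquad
\widehat A=\begin{bmatrix}A&0\\C&I\end{bmatrix},\quad \widehat B=\begin{bmatrix}B\\D\end{bmatrix}. \tag{2}
$$

**Definition 1.** The pair $(A,B)$ is *stabilizable* if there are a norm $V$, a scalar $\beta\in(0,1)$ and a map $\kappa$ such that
$$
\|\kappa(x,p)\|\le c\|x\|,\qquad V\big(A(p)x+B(p)\kappa(x,p)\big)\le\beta V(x) \tag{3}
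$$
for all $x$ and all $p\in\mathbb P$. The plant is *stable* if (3) holds with $\kappa=0$. It *admits integral action* if $(\widehat A,\widehat B)$ is stabilizable.

In the last case, the triangle inequality shows that the closed loop of (2) is exponentially input-to-state stable (ISS). Bounded references and perturbations then give a bounded accumulated error $\chi_k$, so the tracking error has zero mean. We do not claim pointwise convergence of the error. From now on, $\omega_k=0$ unless stated otherwise.

### B. Heuristic Inspiration

The classical test at a frozen parameter $p$ is
$$
\mathrm{Rank}\begin{bmatrix}A(p)-I&B(p)\\C(p)&D(p)\end{bmatrix}=n+r. \tag{4}
$$
For an output direction $\eta\in\mathbb R^r$ and a costate $\lambda\in\mathbb R^n$, put
$$
F_\eta(p,\lambda)=A(p)^\top\lambda+C(p)^\top\eta,\qquad H_\eta(p,\lambda)=B(p)^\top\lambda+D(p)^\top\eta .
$$
Then
$$
\lambda^\top x_{k+1}+\eta^\top y_k=x_k^\top F_\eta(p_k,\lambda)+u_k^\top H_\eta(p_k,\lambda). \tag{5}
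$$
A left null vector in (4) satisfies $F_\eta=\lambda$ and $H_\eta=0$. The sum of $\eta^\top y_k$ then telescopes, whatever the input. A varying scheduling signal may exploit a different costate at each step, which suggests replacing the single costate by a set.

**Definition 2.** Let $Z_\eta(\Lambda)=\{(p,\lambda)\in\mathbb P\times\Lambda: H_\eta(p,\lambda)=0\}$. A *resonance* consists of a vector $\eta\ne0$ and a nonempty compact convex set $\Lambda\subset\mathbb R^n$ such that
$$
\Lambda\subseteq\mathrm{conv}\,F_\eta\big(Z_\eta(\Lambda)\big). \tag{6}
$$
A plant without resonances is *non-resonant*.

A *policy* is a sequence of maps $u_k=u_k(p_0,\dots,p_k)$. Once the initial state and the reference are fixed, every controller generates a policy. A *maneuver from $x$* is a policy for which the trajectories with $x_0=x$ satisfy
$$
J=\sum_{k\ge0}\sup_{\mathbf p}\big(\|x_k\|+\|u_k\|\big)<\infty .
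$$
Maneuvers can be added and scaled together with their initial states. The next lemma is a converse Lyapunov argument of a standard kind (cf. [10]).

**Lemma 1.** The following statements are equivalent.

(a) The pair $(A,B)$ is stabilizable.

(b) There are a norm $|\cdot|$, an integer $N\ge1$ and a scalar $\gamma<1$ such that, for each $x_0$, some policy gives $\max_{k<N}\|u_k\|\le c|x_0|$ and $|x_N|\le\gamma|x_0|$ for all $\mathbf p$.

(c) There is a maneuver from every state.

*Proof.* Statement (a) gives (b) with $N=1$. Restarting every $N$ steps shows that (b) implies (c).

Under (c), let $V(x)$ be the infimum of $J$ over maneuvers from $x$. By superposition, $V$ is a norm, with $\|x\|\le V(x)\le c\|x\|$. For $x\neq0$, choose a maneuver with $J\le V(x)+\|x\|/2$ and set $\kappa(x,p)=u_0(p)$. Set $\kappa(0,p)=0$. The continuation after $p_0=p$ is a maneuver from $x_1$, so
$$
\|\kappa(x,p)\|+V(x_1)\le J-\|x\|\le V(x)-\|x\|/2 .
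$$
This gives (3). ∎

We address the following problems.

**Problem 1.** Which plants admit integral action, and how many inputs make this property generic?

**Problem 2.** For a stable plant, is a linear feedback of the integrator alone enough?

**Problem 3.** How large a reference can be tracked by a bounded input that is rarely updated?

## III. Integral Action for LPV Plants

### A. Non-Resonance Verification

By Lemma 1(c), stabilizability of $(A,B)$ is necessary for integral action.

**Theorem 1.** Suppose that $(A,B)$ is stabilizable. Then the following statements are equivalent.

(i) The plant admits integral action.

(ii) For every constant $\bar y\in\mathbb R^r$, there is a policy such that, for $x_0=0$ and every $\mathbf p$, the state is bounded and $N^{-1}\sum_{k<N}y_k\to\bar y$.

(iii) The plant is non-resonant.

(iv) For every $\eta\ne0$, the plant with the scalar output $\eta^\top y$ admits integral action.

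*Proof.* The ISS property shows that (i) implies (ii).

*Step 1: (ii) implies (iii).* Let $(\eta,\Lambda)$ be a resonance, and let $h$ be the support function of $\Lambda$. Given $x_k$, choose $(p_k,\lambda)\in Z_\eta(\Lambda)$ to maximize $x_k^\top F_\eta$. By (5) and (6), for every $u_k$,
$$
h(x_k)\le x_k^\top F_\eta(p_k,\lambda)=\lambda^\top x_{k+1}+\eta^\top y_k\le h(x_{k+1})+\eta^\top y_k .
$$
For a given policy, $x_k$ depends only on $p_0,\dots,p_{k-1}$. This choice therefore defines a scheduling signal recursively, along which
$$
\sum_{k<N}\eta^\top y_k\ge h(x_0)-h(x_N)\qquad\text{for all }N. \tag{7}
$$
Hence no $\bar y$ with $\eta^\top\bar y<0$ can be tracked as in (ii).

*Step 2: under (iii), the integrator can be pushed into any half-space.* Fix maneuvers from the $n$ coordinate vectors. Their linear combinations define a *basic maneuver* from each $x$, and for some $M\ge1$ it satisfies
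$$
\sum_k\sup_{\mathbf p}\big(\|x_k\|+\|u_k\|+\|y_k\|\big)\le M\|x\|. \tag{8}
$$
For any maneuver, the total output $Y(\mathbf p)=\sum_ky_k$ converges uniformly. Fix a unit vector $\eta$ and define
$$
h(x)=\inf_{\text{maneuvers from }x}\ \sup_{\mathbf p}\ \eta^\top Y(\mathbf p)\ \le\ M\|x\| .
$$
We claim that $h(0)<0$.

Suppose instead that $h(0)=0$. Adding the basic maneuver from $-x$ to any maneuver from $x$ shows that $h(x)\ge-M\|x\|$. By superposition, $h$ is then finite, sublinear and $M$-Lipschitz. It is thus the support function of a nonempty compact convex set $\Lambda$.

Fix $x$ and $\rho,\epsilon>0$. For each $p_0$, choose $u_0$ to minimize $\eta^\top y_0+h(x_1)$ subject to $\|u_0\|\le\rho$. The resulting states $x_1$ form a bounded set. Take a finite $\epsilon$-net of this set, and from each net point $z$ fix a maneuver with $\sup\eta^\top Y\le h(z)+\epsilon$. Continue from $x_1$ with the maneuver of a nearest $z$, plus the basic maneuver from $x_1-z$.

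This policy combines finitely many maneuvers with bounded coefficients, so it is a maneuver from $x$. It satisfies $\eta^\top Y\le\eta^\top y_0+h(x_1)+(2M+1)\epsilon$. Letting $\epsilon\to0$, and using (5) and the minimax theorem, we obtain
$$
h(x)\le\sup_{p}\min_{\|u\|\le\rho}\max_{\lambda\in\Lambda}\big(x^\top F_\eta+u^\top H_\eta\big)
=\max_{(p,\lambda)\in\mathbb P\times\Lambda}\big(x^\top F_\eta-\rho\|H_\eta\|\big).
$$
The maximizers satisfy $x^\top F_\eta\ge h(x)$ and $\|H_\eta\|=O(1/\rho)$. As $\rho\to\infty$, they have a limit point in $Z_\eta(\Lambda)$. Hence $h(x)\le\max_{Z_\eta(\Lambda)}x^\top F_\eta$ for every $x$. This is (6), which contradicts (iii) and proves the claim.

After scaling, some maneuver from $0$ therefore has $\eta^\top Y\le-2$ for all $\mathbf p$. Since $Y$ is bounded, the same maneuver achieves $-1$ for nearby directions. By compactness of the sphere, there are $L\ge2$ and a finite family of maneuvers from $0$ such that each unit vector $\eta$ has a member with
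$$
\eta^\top Y(\mathbf p)\le-1,\qquad \|Y(\mathbf p)\|\le L\qquad\text{for all }\mathbf p. \tag{9}
$$

*Step 3: (iii) implies (i).* Consider (2) with zero reference and $\psi_0=\mathrm{Col}(x,\chi)$. Apply the basic maneuver from $x$. If $\chi\ne0$, add $\|\chi\|/L^2$ times the member for $\eta=\chi/\|\chi\|$. By (9),
$$
\big\|\chi+L^{-2}\|\chi\|Y\big\|\le\gamma\|\chi\|,\qquad \gamma=\sqrt{1-L^{-2}}\in(1/2,1).
$$
Only finitely many maneuvers are involved. Hence there is a sequence $\epsilon_N\to0$, independent of $\psi_0$ and $\mathbf p$, with
$$
\|\chi_N\|\le(\gamma+\epsilon_N)\|\chi\|+M\|x\|,\qquad \|x_N\|\le\epsilon_N(\|x\|+\|\chi\|).
$$
For the norm $|\psi|=\|\chi\|+2M\|x\|$, this gives $|\psi_N|\le\big(\gamma+(2M+1)\epsilon_N\big)|\psi_0|$. Lemma 1(b), applied to $(\widehat A,\widehat B)$ with large $N$, yields (i).

Finally, the resonances of the plant with output $\eta^\top y$ correspond to those of (1) whose direction is a multiple of $\eta$. Applying the equivalence of (i) and (iii) to these plants shows that (iii) and (iv) are equivalent. ∎

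**Procedure 1.** Test of a unit direction $\eta$ for a stabilizable plant.

1) Let $\Lambda_0$ be the closed ball of radius $M$ about the origin, with $M$ as in (8).
2) Iterate $\Lambda_{j+1}=\Lambda_j\cap\mathrm{conv}\,F_\eta(Z_\eta(\Lambda_j))$.
3) Stop if $\Lambda_j$ is empty.

The procedure stops if and only if there is no resonance in the direction $\eta$. Indeed, applying (7) to the basic maneuvers gives $h(x)\le M\|x\|$. Every solution of (6) thus lies in $\Lambda_0$ and, by induction, in each $\Lambda_j$.

Conversely, if no $\Lambda_j$ is empty, their intersection $\Lambda$ is nonempty, compact and convex. Its support function at $x$ is at most $\max_{Z_\eta(\Lambda_j)}x^\top F_\eta$ for every $j$. A limit point of the maximizers lies in $Z_\eta(\Lambda)$, which gives (6).

**Remark 1.** With a valid perturbation bound, feasibility of the condition in [1, Theorem 5] gives (3) for the true augmented pair. For a resonant plant, that condition is therefore infeasible for every data set.

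Conversely, suppose that an affine plant admits integral action. Let the lifted data matrix $\Theta$ of [1] have full row rank, and let the perturbation matrix have norm at most $\Delta$. The coefficient matrices of any two plants consistent with the data differ by at most $2\Delta/\sigma_{\min}(\Theta)$. Since (3) is a strict contraction, one feedback serves all these plants when this ratio is small enough.

### B. Generic Number of Inputs

Let $\mathcal S_1$ be the vector space of plants whose four matrices are affine in $p$. For $r\le n$, let $\mathcal S_2$ be the subspace with $D=0$ and constant $C$. Define
$$
m_1^*=\ell+\max\{r,n+1\},\qquad m_2^*=\ell+n .
$$

**Theorem 2.** Suppose that $\ell\ge1$ and that $\mathbb P$ has nonempty interior. For $\imath\in\{1,2\}$, the following statements hold.

(a) If $m\ge\ell+r$, a generic plant in $\mathcal S_\imath$ satisfies (4) at every $p$.

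(b) If $m\ge m^*_\imath$, a generic plant in $\mathcal S_\imath$ admits integral action.

(c) If $m<m^*_\imath$, then $\mathcal S_\imath$ contains a nonempty open set of stable plants that do not admit integral action.

*Proof.* We use the standard dimension count [16, Section 2.8]. If a semialgebraic family of affine subspaces has fewer parameters than the codimension of each member, then its union lies in a proper algebraic set.

*Part (a).* A point $p$ and a unit left null vector $(\lambda,\eta)$ have $\ell+n+r-1$ parameters. They impose $n+m$ independent affine conditions on the plant, unless $\imath=2$ and $\lambda=0$. That case is excluded when $C$ has full row rank, which is generic.

*Part (b).* Since $m>\ell+n-1$, the same count shows that $B(p)$ generically has full row rank for all $p$. The feedback $\kappa=-B(p)^\dagger A(p)x$, with $B^\dagger$ the pseudoinverse, then stabilizes the plant. By Theorem 1, it remains to exclude resonances.

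In $\mathcal S_2$, the equation $H_\eta=0$ now forces $\lambda=0$. Thus (6) gives $0\in\Lambda\subseteq\{C^\top\eta\}$, which is impossible when $C$ has full row rank.

In $\mathcal S_1$, let $(\eta,\Lambda)$ be a resonance, scaled so that $\|\eta\|=1$. Put $Z=Z_\eta(\Lambda)$ and $\phi(p,\lambda)=\mathrm{Col}(1,p)\otimes\mathrm{Col}(1,\lambda)$. Then $\mathrm{Col}(F_\eta,H_\eta)=Q\phi$ for a matrix $Q$. For fixed $\eta$, the linear map from the plant to $Q$ is onto. Let
$$
s=\min\{n+1,\ \dim\mathrm{span}\,\phi(Z)\}\ge1 .
$$
Choose $s$ points $(p_i,\lambda_i)\in Z$ with linearly independent images $\phi_i$, and write $F_i=F_\eta(p_i,\lambda_i)$.

Some affine subspace $E$ of dimension $s-1$ contains all $\lambda_i$ and all $F_i$. If $s=n+1$, take $E=\mathbb R^n$. Otherwise, the $\phi_i$ span $\phi(Z)$. Since the first entry of $\phi$ is one, $F_\eta(Z)$ lies in the affine hull of the $F_i$. By (6), so does $\Lambda$, and we enlarge this hull to dimension $s-1$ if necessary.

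The tuple formed by $\eta$, $E$ and the points $(p_i,\lambda_i)\in\mathbb R^\ell\times E$ has
$$
(r-1)+s(n+1-s)+s(\ell+s-1)
$$
parameters. Because the $\phi_i$ are independent, the requirements $F_i\in E$ and $H_\eta(p_i,\lambda_i)=0$ impose $s(n+1-s)+sm$ independent affine conditions on the plant. Put $q=m-\ell$, so that $q\ge s$ and $q\ge r$. The number of conditions exceeds the number of parameters by
$$
s(q+1-s)-(r-1)=(s-1)(q-s)+(q-r+1)\ge1 .
$$
Taking the union over $s\le n+1$ proves (b).

*Part (c).* After a translation, $0$ is interior to $\mathbb P$. Deleting inputs or adding outputs preserves stability and resonance, and takes open sets of plants to open sets. It therefore suffices to treat the following three cases.

*Case 1: $\mathcal S_1$ with $m=\ell+r-1$.* Take $A=0$, $B=0$, $C=0$ and
$$
D(p)^\top\eta=\mathrm{Col}(\eta^{[1]}p,\eta^{[2]},\dots,\eta^{[r]}).
$$
With $\eta^{[1]}=1$, the equations $F_\eta=\lambda$ and $H_\eta=0$ form a square system in $(\lambda,p,\eta^{[2]},\dots,\eta^{[r]})$. The origin is a solution with nonsingular Jacobian. By the implicit function theorem, every nearby plant has a resonance $(\eta,\{\lambda\})$. These plants are stable.

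*Case 2: $\mathcal S_1$ with $r=1$ and $m=\ell+n$.* Put $N=n$, $\eta=1$ and $t=p^{[1]}$. Choose distinct interior points $p_i=\mathrm{Col}(t_i,0,\dots,0)$ of $\mathbb P$, for $0\le i\le N$, and write
$$
\prod_i(t-t_i)=t^{N+1}+\sum_{j=0}^Nb_jt^j .
$$
The vectors $v_i=\mathrm{Col}(1,t_i,\dots,t_i^N)$, indexed from zero, form a basis. Let $\bar v$ be their mean. For $\lambda=\mathrm{Col}(\lambda^{[0]},\dots,\lambda^{[N]})$, define
$$
\begin{aligned}
&F^{[0]}=1,\qquad F^{[j]}=2t\lambda^{[j-1]}-\bar v^{[j]}\quad(1\le j\le N),\\
&H=\mathrm{Col}\Big(\big(\lambda^{[j]}-t\lambda^{[j-1]}\big)_{j=1}^N,\ \ t\lambda^{[N]}+\sum_{j=0}^Nb_j\lambda^{[j]},\ \ \big(p^{[j]}\lambda^{[0]}\big)_{j=2}^{\ell}\Big).
\end{aligned} \tag{10}
$$
Identify $\mathbb R^n$ with the hyperplane $\lambda^{[0]}=1$. Then (10) defines a plant in $\mathcal S_1$. Its matrices $A(p)$ are strictly triangular, so they contract a common diagonally weighted norm. This plant and all nearby ones are therefore stable.

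On the hyperplane, the zeros of $H$ are the points $(p_i,v_i)$. The Jacobian of $H$ is nonsingular there, because the first $N$ equations are unit triangular in $\lambda$ and the roots $t_i$ are simple. At these zeros, $F_i=F(p_i,v_i)=2v_i-\bar v$, and so
$$
v_i=\frac12F_i+\frac1{2(N+1)}\sum_{j=0}^NF_j . \tag{11}
$$
Thus the $F_j$ form a basis in which each $v_i$ has positive coordinates. For nearby plants, the zeros persist and these coordinates remain positive. They sum to one because all the vectors lie in the hyperplane. Hence the convex hull of the perturbed $v_i$ satisfies (6).

*Case 3: $\mathcal S_2$ with $r=1$ and $m=\ell+n-1$.* Use (10) with $N=n-1$ on the whole of $\mathbb R^n$. This defines a stable plant with $D=0$ and constant $C$. For nearby plants in $\mathcal S_2$, the zeros $(p_i,v_i)$ with $v_i^{[0]}=1$ persist as before. Moreover, $H(p_i,\cdot)$ vanishes on all multiples of $v_i$.

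For $\nu$ near $e=\mathrm{Col}(1,0,\dots,0)$, put $\lambda_i=v_i/(\nu^\top v_i)$ and consider the $n$ equations
$$
\nu^\top F(p_i,\lambda_i)=1 .
$$
For the plant (10), we have $e^\top F\equiv1$. Hence $\nu=e$ is a solution, and the Jacobian with respect to $\nu$ has the independent rows $F_i^\top$. A solution therefore persists for nearby plants. By (11) and continuity, each $\lambda_i$ is a positive combination of the vectors $F(p_j,\lambda_j)$. Multiplying by $\nu^\top$ shows that the coefficients sum to one. Thus $\mathrm{conv}\{\lambda_i\}$ satisfies (6). ∎

**Remark 2.** For $\ell+r\le m<m_\imath^*$, a nonempty open set of stable plants passes (4) everywhere and yet admits no integral action. With one parameter and one output $y=Cx$, for instance, two inputs generically satisfy the frozen test. Generic integral action requires $n+1$ inputs.

### C. Low-Gain Control Synthesis

For a stable plant and a scheduling signal, define the uniformly bounded matrices
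$$
\Pi_k=\sum_{j\ge k}C(p_j)A(p_{j-1})\cdots A(p_k),\qquad \Gamma_k=D(p_k)+\Pi_{k+1}B(p_k),
$$
where an empty product is the identity. Since $\Pi_k=C(p_k)+\Pi_{k+1}A(p_k)$, the forwarding variable $\zeta_k=\chi_k+\Pi_kx_k$ satisfies
$$
\zeta_{k+1}=\zeta_k+\Gamma_ku_k-\bar y_k. \tag{12}
$$
For an LTI plant, $\Gamma_k$ is the DC gain, which the regulator of [3] inverts. Here $\Gamma_k$ depends on future scheduling values and is unknown to the controller. The next proof inverts it on average.

**Theorem 3.** A stable plant is non-resonant if and only if there are an integer $d\ge0$ and a polynomial matrix $K$ such that, for all sufficiently small $\varepsilon>0$, the controller
$$
u_k=-\varepsilon K(p_{k-d},\dots,p_k)\chi_k \tag{13}
$$
gives, with zero reference,
$$
\|\psi_k\|\le c_\varepsilon(1-\varepsilon/4)^k\|\psi_0\|. \tag{14}
$$
Here $c_\varepsilon$ is independent of $\psi_0$, of $\mathbf p$ and of the initial memory $p_{-d},\dots,p_{-1}\in\mathbb P$. The closed loop is then exponentially ISS.

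*Proof.* The closed loop is linear, so (14) implies ISS. It also provides maneuvers for the augmented pair, so Lemma 1 and Theorem 1 give non-resonance. For the converse, let the plant be non-resonant.

*Step 1: a causal approximate inverse.* By Theorem 1 and Lemma 1, the augmented pair has maneuvers from the columns of $\mathrm{Col}(0,-I_r)$. Collect their inputs in matrices $L_i(p_0,\dots,p_i)$. Then $\sum_i\sup\|L_i\|<\infty$, and (12) gives $\sum_i\Gamma_iL_i=I$. For some $d$, the sum over $i\le d$ is therefore within $1/6$ of $I$ for all $\mathbf p$.

To make the $L_i$ continuous, take a finite net in $\mathbb P$ and a continuous partition of unity $(\varphi_v)$, with $\varphi_v$ supported near the net point $v$. Replace $L_i$ by
$$
\sum_{v_0,\dots,v_i}\varphi_{v_0}(p_0)\cdots\varphi_{v_i}(p_i)\,L_i(v_0,\dots,v_i).
$$
The truncated sum becomes a convex combination of the matrices $\sum_{i\le d}\Gamma_i(\mathbf p)L_i(v_0,\dots,v_i)$, with each $v_j$ near $p_j$. The matrices $\Gamma_0,\dots,\Gamma_d$ are continuous functions of $p_0,\dots,p_d$ and of the bounded matrix $\Pi_{d+1}$. Replacing $p_0,\dots,p_d$ by $v_0,\dots,v_d$ thus changes them by a uniformly small amount. For a fine net, the total error is at most $1/3$.

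By the Weierstrass theorem, we may now take the $L_i$ polynomial, with
$$
\|Y_k-I\|\le\frac12,\qquad Y_k=\sum_{i=0}^d\Gamma_{k+i}L_i(p_k,\dots,p_{k+i}), \tag{15}
$$
for all $k$ and $\mathbf p$.

*Step 2: the gain.* Define
$$
K_k=\sum_{i=0}^dL_i(p_{k-i},\dots,p_k),\qquad
R_k=\sum_{i=1}^d\sum_{j=k-i}^{k-1}\Gamma_{j+i}L_i(p_j,\dots,p_{j+i}).
$$
The matrices $R_k$ are uniformly bounded, and $R_{k+1}-R_k=Y_k-\Gamma_kK_k$. Use $K_k$ in (13), and put $\xi_k=\zeta_k-\varepsilon R_k\chi_k$. By (12),
$$
\xi_{k+1}=\xi_k-\varepsilon Y_k\chi_k-\varepsilon R_{k+1}y_k .
$$
Let $V$ and $\beta$ satisfy (3) with $\kappa=0$. For small $\varepsilon$, and with $c$ independent of $\varepsilon$,
$$
\|\chi_k-\xi_k\|+\|y_k\|\le c\big(V(x_k)+\varepsilon\|\xi_k\|\big).
$$
Moreover, (15) gives $\|I-\varepsilon Y_k\|\le1-\varepsilon/2$. Therefore,
$$
\begin{aligned}
\|\xi_{k+1}\|&\le(1-\varepsilon/2+c\varepsilon^2)\|\xi_k\|+c\varepsilon V(x_k),\\
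V(x_{k+1})&\le(\beta+c\varepsilon)V(x_k)+c\varepsilon\|\xi_k\| .
\end{aligned}
$$
For small $\varepsilon$, the quantity $\|\xi_k\|+\sqrt\varepsilon\,V(x_k)$ thus contracts by the factor $1-\varepsilon/4$. For fixed $\varepsilon$, it is uniformly equivalent to $\|\psi_k\|$, which proves (14). ∎

**Remark 3.** A preliminary feedback $K_0(p)x$ adds $K_0^\top H_\eta$ to $F_\eta$, and so leaves (6) unchanged. Suppose that a continuous gain $K_0$ makes the plant stable. If the plant admits integral action by any controller, it then does so by adding a term (13) to $K_0(p_k)x_k$, without redesigning $K_0$.

### D. Event-Triggered Communication Scheme

Let the plant be stable, and let $\psi_0=0$. Under a zero-order hold, a transmission is needed at $k=0$ and whenever $u_k\ne u_{k-1}$. Let $N_{\rm tr}(N)$ count these instants before time $N$.

For $\varrho\in(0,1]$, call a constant reference *trackable at rate $\varrho$* if some policy gives, for every $\mathbf p$,
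$$
\sup_k\|u_k\|\le1,\qquad \sup_k\|\chi_k\|<\infty,\qquad \limsup_{N\to\infty}N_{\rm tr}(N)/N\le\varrho .
$$
This covers every causal triggering rule. Let $\mathcal R(\varrho)$ be the supremum of all $a\ge0$ such that every $\bar y$ with $\|\bar y\|\le a$ is trackable at rate $\varrho$.

A scheduling signal of period $N$ has the *mean DC gain* $N^{-1}\sum_{k<N}\Gamma_k$. Let $\mathcal G$ be the closure of the set of these matrices over all periodic signals, and put
$$
\sigma^*=\min\{\|G^\top\eta\|: G\in\mathcal G,\ \|\eta\|=1\}.
$$

**Theorem 4.** For a stable unperturbed plant, there is a constant $c_1$ such that
$$
\sigma^*\le\mathcal R(\varrho)\le\sigma^*+c_1\varrho\qquad\text{for all }\varrho\in(0,1]. \tag{16}
$$
If the plant is non-resonant, then also $\mathcal R(\varrho)\ge c_2\varrho$ for some $c_2>0$. If it is resonant, then $\mathcal R\equiv0$.

*Proof.* For $\|u_k\|\le1$, both $x_k$ and $\zeta_k-\chi_k$ are uniformly bounded. The resonant case thus follows from (7).

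Suppose that two scheduling signals agree on $[a,b)$. For $k$ in this interval,
$$
\Gamma_k-\Gamma_k'=(\Pi_b-\Pi_b')A(p_{b-1})\cdots A(p_{k+1})B(p_k).
$$
By stability, there is a constant $c_0$, depending only on the plant, with
$$
\sum_{a\le k<b}\|\Gamma_k-\Gamma_k'\|\le c_0 . \tag{17}
$$
Comparing a block of length $T$ with its periodic repetition shows that the sum of $\Gamma_k$ over the block is within $c_0$ of $TG$ for some $G\in\mathcal G$. Alternating long blocks of two periodic signals shows, again by (17), that $\mathcal G$ is convex.

*Upper bound.* Let $\sigma>\sigma^*$. Choose a unit vector $\eta$ and a periodic signal $\mathbf q$ whose mean gain satisfies $\|G^\top\eta\|\le\sigma$. For $\|u\|\le1$, the periodic sequence $\eta^\top\Gamma_k(\mathbf q)u-\sigma$ has nonpositive mean, so its partial sums attain a maximum. Starting $\mathbf q$ at that point gives a shifted signal $\mathbf q^u$ for which all partial sums are nonpositive.

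Given a policy, take any $p_0$. After each transmission at a time $k$, let the scheduling follow $\mathbf q^{u_k}$ from time $k+1$ up to and including the next transmission. By (17), the first $T$ steps of a holding interval contribute at most $T\sigma+c_1$ to $\sum\eta^\top\Gamma_ju_j$. Here $c_1=c_0+\sup_{\mathbf p}\|\Gamma_0\|$, which is independent of $\sigma$. For $\bar y=a\eta$, equation (12) yields
$$
\eta^\top\zeta_N\le N(\sigma-a)+c_1N_{\rm tr}(N).
$$
Trackability forces $a\le\sigma+c_1\varrho$. Letting $\sigma\to\sigma^*$ gives the upper bound.

*Lower bounds.* Divide time into blocks of length $T$. Suppose that there is $\mu>0$ such that, for each unit vector $\eta$, causal inputs of norm at most one achieve
$$
\eta^\top\sum_{k\in\text{block}}(\Gamma_ku_k-\bar y)\le-\mu\qquad\text{for all }\mathbf p. \tag{18}
$$
At the start of each block, take $\eta=\chi/\|\chi\|$, or any unit vector if $\chi=0$. The difference $\zeta-\chi$ and the block increments of $\zeta$ are bounded. Hence the value $\zeta^+$ at the start of the next block satisfies
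$$
\|\zeta^+\|^2\le\|\zeta\|^2-2\mu\|\zeta\|+c .
$$
It follows that $\zeta_k$ and $\chi_k$ are bounded. We realize (18) in two ways.

First, let $\|\bar y\|<\sigma^*$, and let $g$ be the point of least norm in the convex set $\{G^\top\eta:G\in\mathcal G\}$. In the manner of the min–max rule of [5], hold $u=-g/\|g\|$ throughout the block. Then $\eta^\top Gu\le-\sigma^*$ for all $G\in\mathcal G$. The left side of (18) is at most $c_0-T(\sigma^*-\|\bar y\|)$, which is negative for large $T\ge1/\varrho$. Hence $\mathcal R(\varrho)\ge\sigma^*$.

Second, let the plant be non-resonant, and let $\bar L$ bound the norms of the matrices $L_i$ in (15). In a block starting at $k$, apply
$$
u_{k+i}=-L_i(p_k,\dots,p_{k+i})\,\eta/\bar L\quad(0\le i\le d),
$$
and zero afterwards. This takes at most $d+2$ transmissions. By (15), the left side of (18) is at most $T\|\bar y\|-1/(2\bar L)$. Taking $T=\lceil(d+2)/\varrho\rceil$ gives $\mathcal R(\varrho)\ge\varrho/\big(4\bar L(d+2)\big)$. ∎

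**Remark 4.** By scaling, $1/\mathcal R(\varrho)$ is the infimal input amplitude for tracking all references in the unit ball. As $\varrho\to0$, this amplitude tends to the finite value $1/\sigma^*$, or grows with order exactly $1/\varrho$, or is infinite at every rate. The middle regime does not occur for LTI plants. Both lower bounds use periodic transmission patterns, so event triggering improves neither the limit nor the order.

## IV. Analytical Examples

In all examples, $\mathbb P=[-1,1]$ and $r=1$. By scaling, it suffices to consider $\eta=1$ in (6).

**Example 1.** Consider
$$
x_{k+1}=p_ku_k,\qquad y_k=p_kx_k+(\alpha_0+\alpha_1p_k)u_k .
$$
Here $F=p$, $H=p\lambda+\alpha_0+\alpha_1p$ and $\Gamma_k=\alpha_0+\alpha_1p_k+p_kp_{k+1}$. In each case below, every frozen DC gain is at least $3/4$, and yet the three regimes of Remark 4 all occur.

- For $(\alpha_0,\alpha_1)=(2,0)$, we have $\mathcal G=[1,3]$, so $\mathcal R(\varrho)\to1$.
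- For $(1,1)$, the signal $p_k=(-1)^k$ has zero mean gain, so $\sigma^*=0$. A solution of (6) would lie in $[-1,1]$, and $H=0$ means $\lambda=-1-1/p$. All points of $Z_1(\Lambda)$ would thus have $p<0$ and $\lambda\ge0$, whereas (6) would give $\Lambda\subset(-\infty,0)$. The plant is therefore non-resonant, and $\mathcal R(\varrho)$ is of order $\varrho$.
- For $(1,0)$, the set $\Lambda=[-1,1]$ satisfies (6), so $\mathcal R\equiv0$.

**Example 2.** Consider
$$
x_{k+1}=p_ku_k^{[1]}+u_k^{[2]},\qquad y_k=p_kx_k+\tfrac12\big(u_k^{[1]}+p_ku_k^{[2]}\big).
$$
The zeros of $H_1$ are $(p,\lambda)=(1,-\frac12)$ and $(-1,\frac12)$, and $F_1=p$. Hence $\Lambda=[-\frac12,\frac12]$ satisfies (6). Concretely, choosing $p_k\in\{-1,1\}$ with $p_kx_k=|x_k|$ gives $y_k\ge|x_k|-\frac12|x_{k+1}|$ for every input. No negative reference can then be tracked with bounded state.

Nevertheless, $[\widehat B(p_1),\ \widehat A(p_1)\widehat B(p_0)]$ has full row rank for all $p_0,p_1$. A left null vector $(\lambda,\eta)$ would satisfy $H_\eta(p_1,\lambda)=0$ and $H_\eta(p_0,\eta p_1)=0$. For $\eta=0$, this gives $\lambda=0$. For $\eta=1$, it gives both $|p_1|=1$ and $|p_1|=\frac12$.

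By compactness, the augmented system is uniformly controllable in two steps along every scheduling signal. One step of preview would allow deadbeat control, while no causal controller stabilizes it.

**Example 3.** For $n\ge2$, a shift register of length $n$ realizes the stable affine plant
$$
y_k=p_k\big(u^{[1]}_{k-1}-p_{k-n}u^{[2]}_{k-n}\big)+u^{[2]}_k,\qquad \Gamma_k=[\,p_{k+1},\ \ 1-p_kp_{k+n}\,].
$$
Take $L_0=\mathrm{Col}(0,1)$, $L_{n-1}=\mathrm{Col}(p_0,0)$, and the other $L_i$ zero. Then $Y_k=1$ in (15), so $K=\mathrm{Col}(p_{k-n+1},1)$ achieves (14) with $d=n-1$.

No gain with $d\le n-2$ does so. Along $n$-periodic signals with values $\pm1$, we have $\Gamma_kK_k=p_{k+1}K^{[1]}(p_{k-d},\dots,p_k)$, whose average over these $2^n$ signals is zero. One of them therefore has $g=\sum_{k<n}\Gamma_kK_k\le0$. In the coordinates $(x,\zeta)$, its monodromy matrix is block diagonal at $\varepsilon=0$, with the simple eigenvalue one. This eigenvalue moves to $1-\varepsilon g+O(\varepsilon^2)$, which contradicts (14). Thus the scheduling memory in Theorem 3 cannot be removed.

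## V. Conclusion

This paper has characterized the stabilizable LPV plants that admit integral action under arbitrary scheduling without preview. The classical zero at one is replaced by a compact convex set of costates satisfying (6). For affine plants, this criterion gives the exact generic number of inputs. For stable plants, it gives a low-gain regulator with scheduling memory and, without perturbations, three regimes for tracking at low transmission rates. The corresponding input counts under rate-bounded scheduling or finite preview are left for future study.
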